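# Gating: tailoring a stability bound to each query at the square root of the usual cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Alet et al. bounds the risk of a uniformly stable meta-tailoring algorithm by mixing a contrastive loss and a training loss with one coefficient $\kappa$. We let $\kappa$ depend on the query and be chosen, after training, from a class of $e^d$ functions. For stability $\gamma$ and confidence $1-\delta$, the optimal stability bounds proved in 2026, combined with a union bound, charge $\gamma(d+p)$ for this choice, where $p\asymp\ln(1/\delta)$. We prove that $9\gamma\sqrt{p(d+p)}$ suffices, with no factor $\log n$. This is optimal up to constants in every parameter when only the mean loss is assumed bounded, and $\sqrt d$ cannot be improved even for bounded losses. The proof writes the generalization gap as an average of martingales and shows that their averaged quadratic variation is exponentially integrable. The method also covers VC classes and smooth rules that read the tailored parameters.

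## 1 Introduction

A model that adapts to each query calls for a guarantee that adapts as well. Meta-tailoring [1] learns from a sample $S=(z_i)_{i=1}^n$, with $z_i=(x_i,y_i)$, and answers a query $x$ using parameters $\theta_{x,S}$ fine-tuned on an unsupervised loss. Write $\ell_S(x,y)=\mathcal L^{\rm sup}(f_{\theta_{x,S}}(x),y)$. If $0\le\ell_S\le c$ and the algorithm is uniformly $\zeta$-stable, Theorem 1 of [1] states that, with probability at least $1-\delta$, every $\kappa\in[0,1]$ satisfies

$$
\mathbb E_{x,y}\ell_S\le \kappa\,\mathbb E_x\mathcal L_{\rm cont}(x,\theta_{x,S})+(1-\kappa)\Big[\frac1n\sum_i\ell_S(z_i)+\frac\zeta n+(2\zeta+c)\sqrt{\frac{\ln(1/\delta)}{2n}}\Big].\tag{1}
$$

This guarantee has two weaknesses:

1. The coefficient $\kappa$ is a single number. The bound is affine in it, so it only selects the better of two separate estimates. It cannot rely on the contrastive loss for some queries and on labels for others.
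2. Stability makes further choices expensive. The best possible stability term is of order $(\zeta/n)\ln(1/\delta)$ [6–8], so a union bound over $e^d$ choices is linear in $d$.

We address them in turn:

1. We replace $\kappa$ by a *gate* $\kappa(x)$, which may be selected using the training sample.
2. We find one likely event, independent of the gate, on which every gated gap has a sub-Gaussian tail. The selection then costs $\sqrt d$.

**The price of a gate.** Throughout, $\gamma=\zeta/n$ and $p=\ln(8/\delta)$. For $e^d$ gates, each bound below has a sampling term of order $c\sqrt{(d+p)/n}$. They differ in the stability term.

| Result | Order of the stability term |
|---|---|
| [1, 2] with a union bound | $\gamma\sqrt{n(d+p)}$ |
| [5] with a union bound | $\gamma(d+p)\log n$ |
| [6, 7] with a union bound | $\gamma(d+p)$ |
| **Theorem 1** | $\gamma\sqrt{p(d+p)}$ |

For example, take $\gamma=n^{-1/2}$, $d=n^{2/3}$ and fixed $c,\delta$. The first three bounds diverge, while ours is $O(n^{-1/6})$. In general, whenever $\zeta\lesssim c\sqrt{n/p}$, a stable learner has the same rate as a predictor that never saw the data, *however large the class of gates*. The previous condition was $\zeta\lesssim c\sqrt{n/(d+p)}$.

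**Contributions.**

1. A gated form of (1) with explicit constants, whose error shrinks with the mass of the queries on which labels are used (Theorem 1), and two extensions (Theorems 2 and 3).
2. A representation of stable learners as averages of online learners, with an exponential bound on their quadratic variation (Theorem 4).
3. Lower bounds showing that the new stability term is necessary (Theorems 5 and 6).

## 2 Related work

The bracket in (1) is the bound of Bousquet and Elisseeff [2]. Feldman and Vondrák [3, 4] and Bousquet, Klochkov and Zhivotovskiy [5] reduced its stability term to order $\gamma p\log n$. Nguyen-Cung and Nguyen [6] removed the logarithm and then extended the result to Hilbert spaces [7]. Matching tail lower bounds appear in [7, 8].

These are the closest results, and we do not claim the case of one constant gate as new. The theorem of [7] also handles gates in a ball of a reproducing kernel Hilbert space, but a general class of $e^d$ gates does not fit in a ball of small radius. The dyadic argument of [5] can be run with a supremum inside each block, but it pays at every scale and keeps the factor $\log n$.

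Foster et al. [9] study stable hypothesis *sets*, of which gated losses are an example. Their Rademacher bound contains a term $\gamma\sqrt{np}$. Their other stability bounds involve diameter-type quantities, which here can be of order $c$. Guarantees over many subpopulations are also the subject of multicalibration [10].

Several of our tools are borrowed. Averaging marginal contributions over random orders goes back to Shapley [11], and appears on product spaces in [12, 13]. Moving an average over permutations into an exponent is a device of Hoeffding [14]. We use an inequality of Delyon [15] and the classical exponential integrability of the square function of a bounded martingale [16]. The off-diagonal identity in Step 3 of Appendix B.1 is the usual one behind second-moment stability bounds (compare [3, 5]). To our knowledge, the estimate in Theorem 4(b) and its consequences are new.

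## 3 Guarantees for gated meta-tailoring

Let $S\sim P^n$ and let $P_n$ be its empirical measure. All functions are assumed measurable. Define

$$\bar\ell(z)=\mathbb E_S\ell_S(z),\qquad \Gamma_S(w)=(P-P_n)(w\ell_S).$$

Thus $\Gamma_S(w)$ is the generalization gap under the weight $w$. Proofs are in Appendix B.

### 3.1 Gating a contrastive loss

**Assumption 1.** The algorithm is uniformly $\zeta$-stable: $|\ell_S(z)-\ell_{S'}(z)|\le\gamma=\zeta/n$ for all $z$ and all $S,S'$ differing in one example. Moreover $0\le\bar\ell\le c$.

Only the mean loss has to be bounded, so this is weaker than the hypothesis of (1).

**Definition 1.** A *certificate* is a function $U_S$ with $\mathbb E_y[\ell_S(x,y)\mid x]\le U_S(x)$ for all $S$ and $x$.

The contrastive loss $\mathcal L_{\rm cont}(x,\theta_{x,S})$ of [1] is a certificate (Appendix A).

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$. Fix a countable set $\mathcal W$ of functions $w:\mathcal X\to[0,1]$ and numbers $d_w$ with $\sum_we^{-d_w}\le1$. Put*

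$$t_w=d_w+p,\qquad s_w^2=\min\{1,\;5(Pw^2+t_w/n)\},$$

$$\varepsilon_w=s_w\Big[c\sqrt{\frac{t_w}{2n}}+\frac{9\zeta}{n}\sqrt{t_w\,(p+\ln s_w^{-2})}\Big].$$

*With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*

$$|\Gamma_S(w)|\le\varepsilon_w\le c\sqrt{\frac{d_w+p}{2n}}+\frac{9\zeta}{n}\sqrt{p\,(d_w+p)}.\tag{2}$$

*On the same event, for every certificate $U_S$ and every gate $\kappa=1-aw$ with $a\in[0,1]$ and $w\in\mathcal W$,*

$$\mathbb E_{x,y}\ell_S\le\mathbb E_x[\kappa(x)U_S(x)]+\frac1n\sum_{i=1}^n(1-\kappa(x_i))\,\ell_S(z_i)+a\,\varepsilon_w.\tag{3}$$

For $\mathcal W=\{1\}$, inequality (3) is (1) with the optimal stability term $9\zeta p/n$. For a larger class, one may minimize the right side of (3) after seeing the data. The factor $s_w$, like the certificate, involves no labels.

To see what gating gains, suppose that $U_S$ equals the conditional risk outside a region of mass $b$, whose indicator $w$ lies in $\mathcal W$. The region may have been found from the data. With $\kappa=1-w$, the bound (3) exceeds the true risk by at most $2\varepsilon_w$, however poor the certificate is inside the region. If $b\ge t_w/n$, then $s_w^2\le10b$, so this excess is small for small regions. With a constant $\kappa$, one must accept either the poor certificate or the sampling error of the whole space.

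### 3.2 Infinite classes and general tailoring losses

No logarithm appears for infinite classes either.

**Theorem 2.** *Let Assumption 1 hold, let $d\ge1$, and let $\mathcal W$ be a countable class of $[0,1]$-valued functions. Suppose that, for every finitely supported probability measure $\mu$ and every $\epsilon\in(0,1]$, some $(e/\epsilon)^d$ or fewer members of $\mathcal W$ form an $\epsilon$-net of $\mathcal W$ in $L_2(\mu)$. There is a universal constant $C$ such that, with probability at least $1-\delta$,*

$$\sup_{w\in\mathcal W}|\Gamma_S(w)|\le C\Big[c\sqrt{\frac{d+p}{n}}+\frac\zeta n\sqrt{p(d+p)}\Big].$$

*Consequently (3) holds with this quantity in place of $\varepsilon_w$.*

Indicators of a class of VC dimension $D$ satisfy the hypothesis with $d=O(D)$ [17].

One may also want a gate that reads the tailored model, for instance through its tailoring loss. Or one may want to choose among further tailoring losses and step sizes. Both are covered under the parameter stability considered in [1].

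**Theorem 3.** *Let $\theta_{x,S}$ take values in a separable Hilbert space, with $\|\theta_{x,S}-\theta_{x,S'}\|\le\zeta_\theta/n$ whenever $S,S'$ differ in one example. Let $\phi_k(\theta,z)\in[0,c]$ be countably many functions, each $L$-Lipschitz in $\theta$ with $\beta$-Lipschitz gradient, and let $\sum_ke^{-d_k}\le1$. With probability at least $1-\delta$, every $k$ satisfies*

$$\Big|\mathbb E_z\phi_k(\theta_{x,S},z)-\frac1n\sum_i\phi_k(\theta_{x_i,S},z_i)\Big|\le\Big(c+\frac{\beta\zeta_\theta^2}{n}\Big)\sqrt{\frac{d_k+p}{2n}}+\frac{9L\zeta_\theta}{n}\sqrt{p(d_k+p)}.$$

## 4 Random orders: turning a stable learner into martingales

An online learner is evaluated only on examples it has not yet seen, so its errors form a martingale. We show that every stable learner is an average of online learners of controlled size.

Let $B$ be a random subset of $[m]$ whose size is uniform on $\{0,\dots,m\}$ and which is uniform given its size. Equivalently, $B$ is the set of predecessors of one extra element in a random order of $m+1$ elements.

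**Theorem 4.** *(a) Every function $a$ on the subsets of $[m]$ satisfies*

$$a([m])=\mathbb E_B\Big[a(B)+\sum_{j\in B}\big(a(B)-a(B\setminus j)\big)\Big].$$

*(b) Let $F$ be a function of $m\ge1$ independent variables $Z_1,\dots,Z_m$, with values in a separable Hilbert space. Suppose that $\mathbb EF=0$ and that changing one variable moves $F$ by at most $\gamma>0$. Define*

$$F_B=\mathbb E[F\mid Z_B],\qquad G_B=\sum_{j\in B}(F_B-F_{B\setminus j}),\qquad V=\mathbb E_B\big(\|F_B\|+\|G_B\|\big)^2 .$$

*Then $\mathbb E\exp\big(V/(30m\gamma^2)\big)\le e$.*

A single $G_B$ can be of order $m\gamma$. Part (b) says that, in mean square over $B$, it is only of order $\sqrt m\,\gamma$, with a Gaussian tail.

To apply the theorem, let $\mathsf E_i$ integrate out the $i$-th training example while the query is held fixed. For each $i$ and $z$, set

$$F_i(z)=\mathsf E_i\ell_S(z)-\bar\ell(z).$$

This is a centered function of the other $n-1$ examples, with differences at most $\gamma$. Let $A_{i,B}(z)$ be the corresponding $F_B+G_B$, and let $V_i(z)$ be the corresponding $V$. Then $A_{i,B}$ uses only the examples in $B$, and

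$$F_i(z)=\mathbb E_BA_{i,B}(z),\qquad \mathbb E_BA_{i,B}(z)^2\le V_i(z).\tag{4}$$

Let $B(i)$ be the set of predecessors of $i$ in a random order of the sample. Then

$$M(w):=\sum_i\big[P(wF_i)-(wF_i)(z_i)\big]=\mathbb E_{\rm order}\sum_i\big[P(wA_{i,B(i)})-(wA_{i,B(i)})(z_i)\big].$$

For each order, the inner sum is a martingale. Stability gives $|\ell_S-\bar\ell-F_i|\le\gamma$, and hence

$$\big|\Gamma_S(w)-(P-P_n)(w\bar\ell)-M(w)/n\big|\le\gamma\,(Pw+P_nw).\tag{5}$$

The functions $V_i$ do not depend on $w$. One event therefore controls the quadratic variation for all gates at once, and only a sub-Gaussian tail enters the union bound.

## 5 Worst-case examples

### 5.1 Optimality in all parameters

**Theorem 5.** *There is a universal constant $C$ with the following property. For all $\zeta>0$ and integers $1\le D\le n$, there are a problem satisfying Assumption 1 with $\bar\ell=0$ and a class $\mathcal W$ of $2^D$ weights such that, for all $1\le t\le n$,*

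$$\Pr\Big[\max_{w\in\mathcal W}\Gamma_S(w)\ge\frac{\zeta}{18n}\sqrt{t(D+t)}\Big]\ge e^{-Ct}.$$

The sampling term in (2) is classically necessary even for a fixed predictor. So, under Assumption 1, the right side of (2) is optimal up to constants for $D\le n$ and $e^{-n}\le\delta\le\delta_0$, where $\delta_0$ is universal.

### 5.2 The square root is necessary for bounded losses

The example above uses a signed loss with a large range. One might hope that, for bounded losses, $d$ disappears from the stability term altogether. It does not.

**Theorem 6.** *Let $n,D$ be integers with $r=n/D\ge8$ and $D>25\ln r$, and put $d=6D\ln r$. For all $c,\zeta>0$, there are a uniformly $\zeta$-stable algorithm with loss in $[0,c]$ and a class $\mathcal W$ of at most $e^d$ weights such that, with probability at least $1/13$,*

$$\max_{w\in\mathcal W}\Gamma_S(w)\ge\frac1{25}\min\Big\{c,\ \frac{\zeta\sqrt d}{20\,n\ln r}\Big\}.$$

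Consequently, at a fixed $\delta<1/13$, no bound $C(\gamma\psi(d)+c\sqrt{d/n})$ with $\psi(d)=o(\sqrt d)$ can hold. Indeed, fix an integer $r\ge8$ with $C\sqrt{6\ln r/r}<1/50$, take $\gamma=20c\ln r/\sqrt d$, and let $D\to\infty$. The proposed bound falls below $c/25$.

## 6 Discussion

### 6.1 Broader impact

Inequality (2) is two-sided and holds for all weights simultaneously. The training data of a stable model can therefore be reused to audit it on many overlapping subpopulations, provided the class of subpopulations is fixed in advance.

### 6.2 Limitations

For losses in $[0,c]$, we do not determine the exact rate in every regime. After truncation at $c$, the bound (2) is optimal when $\zeta\lesssim c\sqrt{n/p}$, because the sampling term dominates. It is optimal when $p\gtrsim d$, by [7, 8]. At fixed confidence, it is within a factor $O(\ln r)$ of optimal in the range of Theorem 6. In the remaining range, boundedness may allow a better joint dependence on $p$ and $d$.

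We do not claim that the dependence on $s_w$ is optimal, and Theorem 3 requires smoothness. The benefit of (3) also depends on the certificate being tight on some queries, which we do not study.

### 6.3 Conclusion

The mixing coefficient of the meta-tailoring bound can be tailored to each query. The cost of doing so is $\gamma\sqrt{p(d+p)}$, because a stable learner is an average of online learners whose size is controlled once for all gates.

## References

[1] F. Alet, M. Bauza, K. Kawaguchi, N. G. Kuru, T. Lozano-Pérez, L. P. Kaelbling. Tailoring: encoding inductive biases by optimizing unsupervised objectives at prediction time. arXiv:2009.10623.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[3] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

[4] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

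[5] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[6] T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

[7] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

[8] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098.

[9] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.

[10] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[11] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[12] S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.

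[13] L. Decreusefond, H. Halconruy. Malliavin and Dirichlet structures for independent random variables. *Stochastic Process. Appl.*, 2019.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.

[16] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[17] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A The contrastive loss as a certificate

For the binary margin losses and the contrastive loss defined in Appendix B of [1], Lemma 4 of that paper gives

$$\mathbb E_{x,y}\mathcal L^{\rm sup}(f_\theta(x),y)\le\mathbb E_x\mathcal L_{\rm cont}(x,\theta)\quad\text{for every }\theta.$$

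The lemma places no restriction on the marginal law of $x$. Apply it with that marginal concentrated at one query $x$, and with $\theta=\theta_{x,S}$. The result is the inequality in Definition 1. We use no other property of $\mathcal L_{\rm cont}$.

## B Proofs

We use the standard inequalities of Hoeffding, Bernstein, McDiarmid, Efron–Stein, Dudley and Harris [18]. We assume $\gamma>0$, since otherwise only the sampling terms remain.

### B.1 Proof of Theorem 4

**Part (a).** Let $\bar a_r$ be the average of $a$ over sets of size $r$. Given $|B|=r$, the bracket has mean $(r+1)\bar a_r-r\bar a_{r-1}$. These terms sum over $r=0,\dots,m$ to $(m+1)a([m])$. ∎

For part (b) we need a classical fact, whose proof we include.

**Lemma 7.** *If $(X_r)_{r=0}^m$ is a Hilbert-valued martingale with $\|X_r\|\le\gamma$, then*

$$\mathbb E\exp\Big(\frac1{4\gamma^2}\sum_{r=1}^m\|X_r-X_{r-1}\|^2\Big)\le2.$$

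*Proof.* Scale so that $\gamma=1$. Put $b(x)=2-\|x\|^2\in[1,2]$ and $\xi_r=X_r-X_{r-1}$. Since $e^{u/4}-1\le u/2$ on $[0,4]$,

$$b(X_r)e^{\|\xi_r\|^2/4}\le b(X_r)+\|\xi_r\|^2=b(X_{r-1})-2\langle X_{r-1},\xi_r\rangle .$$

Hence $b(X_r)\exp(\frac14\sum_{k\le r}\|\xi_k\|^2)$ is a supermartingale. It starts at a value at most $2$, and $b\ge1$. ∎

**Part (b).** Let $f$ be a bounded positive function of $Z_1,\dots,Z_m$ with $\mathbb Ef=1$, and put $K=\mathbb E[f\ln f]$. We show that

$$\mathbb E[fV]\le30m\gamma^2(K+1).\tag{6}$$

This suffices. Indeed, $Y=V/(30m\gamma^2)$ is bounded, and the choice $f=e^Y/\mathbb Ee^Y$ gives $\ln\mathbb Ee^Y=\mathbb E[fY]-K\le1$.

We use the entropy inequality $\mathbb E[fX]\le K+\ln\mathbb Ee^X$. Let $\mathsf E_j$ integrate out $Z_j$, and put $\mathsf D_j=I-\mathsf E_j$. These are commuting orthogonal projections on $L_2$, whose norm we denote by $\|\cdot\|_2$. Write $f_B=\mathbb E[f\mid Z_B]$ and $\psi_B=\sqrt{f_B}$.

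*Step 1: an entropy budget.* For a uniform permutation $\pi$ of $[m]$, let $B_r=\{\pi_1,\dots,\pi_r\}$. Every nonnegative function $\Phi$ satisfies

$$\mathbb E_B\sum_{k\in B}\Phi(B,k)=\sum_{r=1}^m\frac r{m+1}\mathbb E_\pi\Phi(B_r,\pi_r)\le\mathbb E_\pi\sum_{r=1}^m\Phi(B_r,\pi_r).\tag{7}$$

For $k\in B$, the projection property and the inequality between Hellinger distance and relative entropy give

$$\|\mathsf D_k\psi_B\|_2^2\le\|\psi_B-\psi_{B\setminus k}\|_2^2\le\mathbb E[f_B\ln f_B]-\mathbb E[f_{B\setminus k}\ln f_{B\setminus k}].$$

The right side telescopes in (7). Therefore

$$\mathbb E_B\sum_{k\in B}\|\mathsf D_k\psi_B\|_2^2\le K.\tag{8}$$

*Step 2: the term $F_B$.* Fix $B$ and let $X=\|F_B\|-\mathbb E\|F_B\|$. Bounded differences give $\mathbb Ee^{\lambda X}\le e^{\lambda^2m\gamma^2/8}$. Integrating over $\lambda\sim N(0,2/(m\gamma^2))$ yields $\mathbb Ee^{X^2/(m\gamma^2)}\le\sqrt2$. Efron–Stein gives $\mathbb E\|F_B\|^2\le m\gamma^2/2$. By the entropy inequality,

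$$\mathbb E[f\|F_B\|^2]\le2m\gamma^2\big(K+\tfrac12\ln2\big)+m\gamma^2\le2m\gamma^2(K+1).\tag{9}$$

*Step 3: the term $G_B$.* We have $G_B=\sum_{j\in B}\mathsf D_jF_B$ and $\mathbb E[f\|G_B\|^2]=\|\psi_BG_B\|_2^2$. Split

$$\psi_BG_B=\sum_{j\in B}u_j+R_B,\qquad u_j=(\mathsf E_j\psi_B)\,\mathsf D_jF_B,\qquad R_B=\sum_{j\in B}(\mathsf D_j\psi_B)\,\mathsf D_jF_B .$$

Since $\|\mathsf D_jF_B\|\le\gamma$ pointwise, Cauchy–Schwarz and (8) give

$$\mathbb E_B\|R_B\|_2^2\le m\gamma^2K.\tag{10}$$

Next, $\mathsf D_ju_j=u_j$, so

$$\Big\|\sum_{j\in B}u_j\Big\|_2^2=\sum_{j,k\in B}\langle\mathsf D_ku_j,\mathsf D_ju_k\rangle_{L_2}\le\sum_{j,k\in B}\|\mathsf D_ku_j\|_2^2 .$$

Each diagonal term is at most $\gamma^2\|\psi_B\|_2^2=\gamma^2$. For $k\ne j$, compare $u_j$ with $(\mathsf E_k\mathsf E_j\psi_B)(\mathsf E_k\mathsf D_jF_B)$, which does not depend on $Z_k$. The projection property gives

$$\|\mathsf D_ku_j\|_2\le\|(\mathsf E_j\psi_B)\,\mathsf D_k\mathsf D_jF_B\|_2+\gamma\|\mathsf D_k\psi_B\|_2.\tag{11}$$

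Fix $j$, and put $g=\mathsf D_jF$ and $\tilde f=\mathsf E_jf$. Then $\|g\|\le\gamma$, and $\tilde f$ is a density with $\mathbb E[\tilde f\ln\tilde f]\le K$. Jensen's inequality gives $(\mathsf E_j\psi_B)^2\le\mathbb E[\tilde f\mid Z_B]$. With $g_B=\mathbb E[g\mid Z_B]$, the square of the first term in (11) is thus at most $\mathbb E[\tilde f\,\|g_B-g_{B\setminus k}\|^2]$.

For each $\pi$, the sequence $(g_{B_r})_r$ is a martingale bounded by $\gamma$. So (7), the entropy inequality and Lemma 7 give

$$\mathbb E_B\sum_{k\in B}\mathbb E\big[\tilde f\,\|g_B-g_{B\setminus k}\|^2\big]\le\mathbb E_\pi\mathbb E\Big[\tilde f\sum_r\|g_{B_r}-g_{B_{r-1}}\|^2\Big]\le4\gamma^2(K+\ln2).$$

Sum over $j$, and apply Minkowski's inequality to (11), using (8) for its second term. We obtain

$$\mathbb E_B\Big\|\sum_{j\in B}u_j\Big\|_2^2\le m\gamma^2\Big[1+\big(2\sqrt{K+\ln2}+\sqrt K\big)^2\Big]\le9m\gamma^2(K+1).\tag{12}$$

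The last step uses $(2a+b)^2\le6a^2+3b^2$.

Finally, (9), (10), (12) and Minkowski's inequality give

$$\sqrt{\mathbb E[fV]}\le(\sqrt2+1+3)\,\gamma\sqrt{m(K+1)}.$$

Since $(4+\sqrt2)^2<30$, this proves (6). ∎

### B.2 Proof of Theorem 1

The first lemma turns an average of online learners into an exponential inequality.

**Lemma 8.** *For $i\in[n]$ and $B\subseteq[n]\setminus\{i\}$, let $H_{i,B}(z)$ be a bounded function of $z$ and of the examples in $B$. Let $h_i=\mathbb E_BH_{i,B}$ and $v_i\ge\mathbb E_BH_{i,B}^2$, and put*

$$M=\sum_i[Ph_i-h_i(z_i)],\qquad W=\sum_i[v_i(z_i)+2Pv_i].$$

*Then $\mathbb E\exp(\lambda M-\lambda^2W/6)\le1$ for all real $\lambda$. In particular, for fixed $t,\bar W>0$,*

$$\Pr\Big[|M|>\sqrt{2t\bar W/3}\ \text{ and }\ W\le\bar W\Big]\le2e^{-t}.$$

*Proof.* We use $e^{x-x^2/6}\le1+x+x^2/3$ [15]. To check it, note that the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$.

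Fix an order of the sample and write $H_i=H_{i,B(i)}$. Given the predecessors of $i$, the function $H_i$ is fixed and $z_i\sim P$. Taking $x=-\lambda H_i(z_i)$ and using $1+u\le e^u$, we find that

$$\exp\Big(\lambda[PH_i-H_i(z_i)]-\frac{\lambda^2}6\big[H_i(z_i)^2+2PH_i^2\big]\Big)$$

has conditional mean at most $1$. The product over $i$ therefore has mean at most $1$. Average over orders and move the average into the exponent by Jensen's inequality. This proves the first claim. The second follows from Markov's inequality with $\lambda=\pm\sqrt{6t/\bar W}$. ∎

The second lemma controls all weights from one exponential moment.

**Lemma 9.** *Let $\nu$ be a probability measure, let $Y\ge0$, and suppose $\nu(e^Y)\le e^t$ with $t\ge1$. If $|u|\le1$ and $\nu(u^2)\le s^2\le1$, then $\nu(u^2Y)\le s^2(t+\ln s^{-2})$.*

*Proof.* We may assume $b=\nu(u^2)>0$. Jensen's inequality under the measure $u^2\nu/b$ gives $\nu(u^2Y)\le b(t+\ln(1/b))$. This expression is increasing in $b\in(0,1]$. ∎

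*Proof of Theorem 1.* Let $Y(i,z)=V_i(z)/(30n\gamma^2)$, and define a random probability measure on pairs $(i,z)$ by

$$\nu(g)=\frac1{3n}\sum_i\big[g(i,z_i)+2Pg(i,\cdot)\big].$$

The function $V_i$ does not depend on $z_i$, so Theorem 4(b) gives $\mathbb E\nu(e^Y)\le e$. The event

$$\mathcal G=\{\nu(e^Y)\le e^p\}$$

therefore fails with probability at most $e^{1-p}$.

Fix $w$, and abbreviate $t=t_w$, $s=s_w$ and $q=p+\ln s^{-2}$. We use three estimates.

*Empirical mass.* We have $\mathbb Ee^{nP_nw^2}\le e^{(e-1)nPw^2}$. So, except with probability $e^{-t}$, we have $P_nw^2\le(e-1)Pw^2+t/n$. In that case $Pw^2$, $P_nw^2$ and $\nu(w^2)$ are all at most $s^2$.

*Martingale part.* By (4), Lemma 8 applies with $H_{i,B}=wA_{i,B}$ and $v_i=w^2V_i$. Here $W=90n^2\gamma^2\nu(w^2Y)$. On $\mathcal G$ and the preceding event, Lemma 9 gives $W\le\bar W:=90n^2\gamma^2s^2q$. Outside a further event of probability $2e^{-t}$, we thus have

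$$|M(w)|/n\le\sqrt{60}\,\gamma s\sqrt{tq}.$$

*Sampling part.* The fixed function $w\bar\ell$ takes values in $[0,c]$ and has variance at most $c^2Pw^2$. We claim that, except with probability $2e^{-t}$,

$$|(P-P_n)(w\bar\ell)|\le cs\sqrt{t/(2n)}.$$

If $s=1$, this is Hoeffding's inequality. If $s<1$, Bernstein's inequality and Cauchy–Schwarz give the bound

$$c\sqrt{2tPw^2/n}+\frac{2ct}{3n}\le cs\sqrt{\frac{22}{45}\cdot\frac tn}\le cs\sqrt{\frac t{2n}}.$$

The right side of (5) is at most $2\gamma s\le\gamma s\sqrt{tq}$, because $t,q\ge p>2$. Since $\sqrt{60}+1<9$, the three estimates give $|\Gamma_S(w)|\le\varepsilon_w$. The total failure probability is at most

$$e^{1-p}+5\sum_we^{-t_w}\le(e+5)e^{-p}\le\delta.$$

The second inequality in (2) holds because $s^2(p+\ln s^{-2})\le p$ for $s\le1$.

For (3), write $P\ell_S=P(\kappa\ell_S)+aP(w\ell_S)$. Definition 1 bounds the first term, and (2) bounds the second. ∎

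### B.3 Proof of Theorem 2

Here $C$ denotes universal constants. Symmetrization, Dudley's bound and McDiarmid's inequality give

$$\sup_w|(P-P_n)(w\bar\ell)|\le Cc\sqrt{(d+p)/n}$$

with probability at least $1-\delta/2$. By (5), it remains to bound $\sup_w|M(w)|$.

Draw independent points $z_i^+,z_i^-\sim P$ and independent uniform signs $\sigma_i$. Put $z_i=z_i^{\sigma_i}$ and $z_i'=z_i^{-\sigma_i}$. Define

$$\tilde M(u)=\sum_i\big[(uF_i)(z_i')-(uF_i)(z_i)\big],\qquad\tilde W(u)=\sum_i\big[(u^2V_i)(z_i')+(u^2V_i)(z_i)\big].$$

Then $M(w)=\mathbb E[\tilde M(w)\mid S]$.

Condition on the points $z_i^\pm$, and let $u$ be any bounded function determined by them. In a fixed order, the increment $\xi_i=(uA_{i,B(i)})(z_i')-(uA_{i,B(i)})(z_i)$ is $\sigma_i$ times a function of earlier signs. Thus $\exp(\lambda\sum_i\xi_i-\lambda^2\sum_i\xi_i^2/2)$ has conditional mean at most $1$. Using $(a-b)^2\le2a^2+2b^2$, Jensen's inequality over orders, and (4), we get

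$$\mathbb E_\sigma\exp\big(\lambda\tilde M(u)-\lambda^2\tilde W(u)\big)\le1.\tag{13}$$

Let $\mu$ be the empirical measure of the $2n$ points, and let $\tilde\nu$ be uniform on the pairs $(i,z_i^\pm)$. Fix $t\ge1$. Without conditioning, Theorem 4(b) shows that $\tilde\nu(e^Y)\le e^t$ except with probability $e^{1-t}$. On this event, Lemma 9 gives

$$\tilde W(u)\le60n^2\gamma^2s^2(t+\ln s^{-2})\quad\text{whenever }|u|\le1,\ \mu(u^2)\le s^2\le1.\tag{14}$$

For $k\ge0$, take a $2^{-k}$-net of $\mathcal W$ in $L_2(\mu)$ with at most $e^{d(k+1)}$ elements. Let $w_k$ be a nearest point to $w$ in this net, and put $w_{-1}=0$. There are at most $e^{2d(k+1)}$ possible links $u=w_k-w_{k-1}$. Each satisfies $|u|\le1$ and $\|u\|_{L_2(\mu)}\le\min\{1,3\cdot2^{-k}\}$.

Apply Markov's inequality to (13) at level $2d(k+1)+t+k$, for both signs of $\lambda$, and optimize $|\lambda|$ against the bound (14). Except with total probability $6e^{-t}$, every link at every level $k$ satisfies

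$$|\tilde M(u)|\le Cn\gamma\,2^{-k}(k+1)\sqrt{t(d+t)}.$$

Since $w_k\to w$ at the $2n$ points, summing over $k$ gives

$$\Pr\Big[\sup_w|\tilde M(w)|>Cn\gamma\sqrt{t(d+t)}\Big]\le6e^{-t}\qquad(t\ge1).$$

Integrating this tail bounds the $L_p$ norm of $\sup_w|\tilde M(w)|$ by $Cn\gamma\sqrt{p(d+p)}$. By conditional Jensen, the same bound holds for $\sup_w|M(w)|$. Markov's inequality, with failure probability $e^{-p}<\delta/2$, completes the proof. ∎

### B.4 Proof of Theorem 3

In this proof $\gamma=\zeta_\theta/n$ and $\bar\theta_x=\mathbb E_S\theta_{x,S}$. For each $i$ and $z=(x,y)$, apply Theorem 4(b) to $F=\mathsf E_i\theta_{x,S}-\bar\theta_x$. Call the resulting variable $V_i(z)$; it does not depend on $k$. Define $Y$, $\nu$ and $\mathcal G$ as in B.2.

Fix $k$, put $t=d_k+p$, and set

$$a(B)=\phi_k(\bar\theta_x+F_B,z)-\phi_k(\bar\theta_x,z),\qquad H_{i,B}(z)=a(B)+\sum_{j\in B}\big(a(B)-a(B\setminus j)\big).$$

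By Theorem 4(a), $h_i(z)=\phi_k(\mathsf E_i\theta_{x,S},z)-\phi_k(\bar\theta_x,z)$. This is within $L\gamma$ of $\phi_k(\theta_{x,S},z)-\phi_k(\bar\theta_x,z)$.

Expand each difference $a(B)-a(B\setminus j)$ to first order at $\bar\theta_x+F_B$. The linear terms sum to $\langle\nabla\phi_k,G_B\rangle$, and each remainder is at most $\beta\gamma^2/2$. Hence

$$|H_{i,B}|\le L(\|F_B\|+\|G_B\|)+\beta n\gamma^2/2,$$

and Lemma 8 applies with $v_i=(L\sqrt{V_i}+\beta n\gamma^2/2)^2$.

On $\mathcal G$, Jensen's inequality gives $\nu(Y)\le p$. So Minkowski's inequality yields

$$W\le3n\big(L\gamma\sqrt{30np}+\beta n\gamma^2/2\big)^2.$$

Therefore, on $\mathcal G$ and outside an event of probability $2e^{-t}$,

$$|M|/n\le\sqrt{60}\,L\gamma\sqrt{pt}+\beta n\gamma^2\sqrt{t/(2n)}.$$

Add the comparison error $2L\gamma\le L\gamma\sqrt{pt}$ and Hoeffding's bound $c\sqrt{t/(2n)}$ for the fixed function $\phi_k(\bar\theta_x,z)$. A union bound over $k$ gives total failure probability at most $(e+4)e^{-p}\le\delta$. ∎

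### B.5 Proof of Theorem 5

Let $x$ be uniform on $[D]$, and let $y$ be an independent uniform sign. Put $T=\sum_iy_i$ and $\ell_S(x,y)=-\gamma yT/2$. Assumption 1 holds with $\bar\ell=0$.

Let $\mathcal W$ consist of all indicators of subsets of $[D]$. Define $T_b=\sum_{i:x_i=b}y_i$ and $H=\sum_b(T_b)_+$. When $T>0$,

$$\max_w\Gamma_S(w)=\frac{\gamma\,TH}{2n},\qquad H\ge T.$$

We have $\mathbb ET_b^2=n/D$ and $\mathbb ET_b^4\le4(n/D)^2$, so Hölder's inequality gives $\mathbb E|T_b|\ge\frac12\sqrt{n/D}$. By symmetry, $\mathbb EH\ge\frac14\sqrt{nD}$ and $\mathbb EH^2\le nD/2$. The Paley–Zygmund inequality then gives

$$\Pr\big[H\ge\tfrac18\sqrt{nD}\big]\ge\tfrac1{32}.$$

The standard binomial estimate gives $\Pr[T\ge\sqrt{nt}]\ge e^{-C't}$ for $1\le t\le n$, with $C'$ universal.

Given the inputs, both events are increasing in the labels, and the probability of the second does not depend on the inputs. By Harris' inequality, they occur together with probability at least $e^{-C't}/32$. In that case

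$$\max_w\Gamma_S(w)\ge\frac\gamma2\sqrt t\,\max\{\sqrt t,\sqrt D/8\}\ge\frac\gamma{18}\sqrt{t(D+t)}.\qquad∎$$

### B.6 Proof of Theorem 6

We build a loss in $[0,1]$ with differences at most $20\ln r/\sqrt d$, whose largest gap is at least $1/25$ with probability at least $1/13$. Multiplying it by $\min\{c,\gamma\sqrt d/(20\ln r)\}$ proves the theorem.

*The algorithm.* Let $x$ be uniform on $\{-1,1\}^D$, and let $y$ be an independent uniform sign. Put $\omega=\pi/(2D)$ and $R=5\sqrt{D\ln r}<D$. Define

$$k(x,x')=\langle x,x'\rangle\mathbf 1\{|\langle x,x'\rangle|\le R\},\qquad \ell_S(x,y)=\frac12\Big(1-y\sin\Big(\omega\sum_jy_jk(x_j,x)\Big)\Big).$$

Replacing one example changes the loss by at most $\omega R\le20\ln r/\sqrt d$. For every weight $w$, we have $P(w\ell_S)=Pw/2$, and so $\Gamma_S(w)\le1/2$.

*A weight with a large gap.* For $u\in\mathbb R^D$, let $w_u(x)=\frac12(1-\cos(\omega\langle u,x\rangle))$. Put $v=\sum_jy_jx_j$ and $\alpha=\omega\sum_{j\ne1}y_j\langle x_j,x_1\rangle$.

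We have $\omega\langle v,x_1\rangle=\alpha+\pi y_1/2$ and $k(x_1,x_1)=0$. Hence

$$w_v(x_1)=\tfrac12(1+y_1\sin\alpha),\qquad\ell_S(z_1)=\tfrac12\big(1-y_1\sin(\alpha-\omega\Delta)\big),$$

where $\Delta=\sum_{j\ne1}y_j\langle x_j,x_1\rangle\mathbf 1\{|\langle x_j,x_1\rangle|>R\}$.

A sum of $D$ uniform signs has fourth moment at most $3D^2$, and exceeds $R$ in absolute value with probability at most $2r^{-25/2}$. Cauchy–Schwarz gives $\mathbb E\Delta^2\le\sqrt6\,nD\,r^{-25/4}$. Since $r\ge8$, it follows that $\frac\omega2\mathbb E|\Delta|\le0.006$.

The variable $\alpha/\omega$ is a sum of $D(n-1)$ independent signs. For a fresh $x$, the variable $\langle v,x\rangle$ is a sum of $Dn$ independent signs. Therefore

$$\mathbb E\Gamma_S(w_v)\ge\tfrac14\big(1-(\cos\omega)^{Dn}\big)-\tfrac18\big(1+(\cos2\omega)^{D(n-1)}\big)-0.006\ge0.11 .$$

The last step uses $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, which makes both powers at most $e^{-9}$.

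*A small class containing a similar weight.* Let $\eta=\sqrt D/40$ and

$$\mathcal W=\{w_u:\ u\in\eta\mathbb Z^D,\ \|u\|_1\le100D\sqrt n\}.$$

This class contains $w_0=0$. Counting integer points in an $\ell_1$ ball gives

$$|\mathcal W|\le\big(2e(1+4000\sqrt r)\big)^D\le r^{6D}=e^d.$$

Round each coordinate of $v$ to a neighboring point of $\eta\mathbb Z$, independently and without bias, and call the result $\tilde v$. For every $x$ and $S$, the mean of $|w_{\tilde v}(x)-w_v(x)|$ is at most $\omega\eta\sqrt D/4<0.01$. Thus $\mathbb E\Gamma_S(w_{\tilde v})\ge0.11-0.015$.

Also $\mathbb E\|\tilde v\|_1\le2D\sqrt n$, so $w_{\tilde v}\in\mathcal W$ except with probability $1/50$. Since $\Gamma_S\le1/2$ and $0\in\mathcal W$, we conclude that

$$\mathbb E\max_{w\in\mathcal W}\Gamma_S(w)\ge0.11-0.015-0.01>0.08.$$

The maximum lies in $[0,1/2]$. It is therefore at least $0.04$ with probability at least $0.08>1/13$. ∎
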